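\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Reverse Massey Inequality on Guessing Entropy\\ for Symmetric Side Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massey-like inequalities bound guessing entropy from below by an exponential of the Shannon entropy, and no bound of this shape holds in the other direction. We show that one does hold when the guesser receives $\lambda$ times more side-channel traces, and we find the exact threshold for $\lambda$ as a single-letter function of the noise channel. The key is uniform and of any size, the traces are i.i.d.\ given the key, and the leakage is symmetric, as is any function of the key XOR a uniform plaintext. Assume that the noise is regular, a condition met by Gaussian noise with or without masking. Above the threshold, the guessing entropy with $\lambda q$ traces is at most a constant times the exponential of the Shannon entropy with $q$ traces. Below it, the guessing entropy can grow exponentially while the Shannon entropy vanishes. The threshold tends to $2$ as the Gaussian noise grows. Under the same assumptions we find the thresholds for all positive guessing moments and for an exponential bound on the success rate. It follows that the logarithm of the key rank with $n$ traces lies between the Shannon entropies with $(1\pm\varepsilon)n$ traces, up to exponential tails that do not depend on the key size.
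\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} guessing entropy of a key $K$ with $M$ possible values is the mean $\E[G]$ of the number $G$ of trials made by an attacker who tests the candidates in decreasing order of posterior probability. Let $H$ be the Shannon entropy of the key given the attacker's observations, in nats. Massey~\cite{massey} bounded $\E[G]$ from below by an exponential of $H$, and Rioul~\cite{rioul} sharpened the bound to
\begin{equation}
\E[G]\ge \frac1e\,e^{H}+\frac12 .\label{eq:massey}
\end{equation}
T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite{source} showed that these coefficients are asymptotically optimal, and argued for Shannon entropy as a measure of guessing effort in side-channel evaluations. Later work gave the optimal lower bound for each $M$~\cite{beguinot} and bounds on other statistics of the key rank~\cite{rankstat}.

Such lower bounds do not tell an evaluator how pessimistic they are. In the full-key experiments of~\cite{source}, inequality~\eqref{eq:massey} falls behind the lower bound of~\cite{ches17} once the guessing entropy is below about $2^{120}$. Massey already observed that $H$ alone gives no upper bound on $\E[G]$. The bound of McEliece and Yu~\cite{mceliece},
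\[
\E[G]\le 1+\frac{M-1}{2\ln M}\,H ,
\]
is attained, so a $128$-bit key with one bit of Shannon entropy may still need about $2^{120}$ guesses. The two-sided bounds of Arikan~\cite{arikan} involve a R\'enyi entropy instead.

In this paper we measure the gap between guessing entropy and Shannon entropy by the number of traces. A \emph{noise channel} $W$ has a finite input alphabet $\mathcal X$ and output densities $W(y|x)$ on an arbitrary space. Fresh masks are counted as part of $W$. An \emph{implementation} consists of a finite key set, a finitely valued public random input $T$ independent of $K$, and a function $f(k,t)\in\mathcal X$. A \emph{trace} is $L=(T,Y)$ with $Y\sim W(\cdot|f(K,T))$, and traces are i.i.d.\ given $K$, as in~\cite{cherisey}. We write $H_n=H(K|L^n)$, and $G_n$ for the posterior rank of $K$ given $L^n$, with ties broken uniformly at random.

An implementation is \emph{symmetric} if $K$ is uniform and, for any keys $k,k'$, some permutation $\pi$ of the keys with $\pi(k)=k'$ makes the random tables $(f(\pi(j),T))_j$ and $(f(j,T))_j$ equal in law. This holds when $f(k,t)=\varphi(k\oplus t)$ with $T$ uniform, for any $\varphi$, so the key bytes need not leak independently. Under symmetry, the posterior probability and the rank of the true key have the same law whichever key is true.

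For a distribution $\mu$ on $\mathcal X$, $\rho>-1$ and $\alpha=1/(1+\rho)$, put
\begin{equation}
J_\rho(\mu,W)=\frac1\rho\Bigl(1-\int\Bigl(\sum_x\mu(x)W(y|x)^{\alpha}\Bigr)^{1/\alpha}dy\Bigr),\label{eq:J}
\end{equation}
and let $J_0=I(\mu,W)$ be the mutual information. The integral is $e^{-E_0(\rho,\mu)}$ in Gallager's notation~\cite{gallager}, and $J_\rho\ge0$. For $\rho>0$ and $0<r<1$ define
\begin{equation}
\lambda_\rho=\sup_\mu\frac{I(\mu,W)}{J_\rho(\mu,W)},\qquad
\Lambda_r=\sup_\mu\frac{J_{-r}(\mu,W)}{I(\mu,W)},\label{eq:lambda}
\end{equation}
reading $0/0$ as $1$.

Our main result is that $\lambda_1$ is the exact threshold for reversing~\eqref{eq:massey}. Let $N$ be binomial with parameters $n$ and $1/\lambda$. If $\lambda\ge\lambda_1$, every symmetric implementation satisfies
\begin{equation}
\E[G_n]\le\frac12\,e^{\E[H_N]}+\frac12 .\label{eq:main}
\end{equation}
If $\lambda<\lambda_1$, there are symmetric implementations, built from random tables, for which $\E[G_n]\to\infty$ and $\E[H_N]\to0$. Likewise $\lambda_\rho$ is the threshold for the $\rho$th moment, and $\Lambda_r$ is the threshold for an exponential bound on the success rate.

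For \emph{regular} channels, defined by a third-moment condition in Section~\ref{sec:fixed}, the threshold $\lambda_\rho$ is unchanged when $N$ is replaced by a fixed number of traces. For such channels and symmetric implementations we also obtain
\begin{equation}
\Prob\Bigl[H_{\lceil(1+\varepsilon)n\rceil}-t<\ln G_n<H_{\lfloor(1-\varepsilon)n\rfloor}+t\Bigr]\ge1-4e^{-c_W\varepsilon t}\label{eq:rank}
\end{equation}
for $0<\varepsilon<1$ and $t\ge0$, where $c_W>0$ depends only on $W$. Thus the Shannon entropy curve locates the whole distribution of the key rank, uniformly in the key size and the leakage function.

The closest earlier bounds known to us are those of Haussler and Opper~\cite{haussler} and of Kolchinsky and Tracey~\cite{kolchinsky}, which estimate mutual information through pairwise divergences. As we explain in Section~\ref{sec:pair}, they can be turned into a reverse inequality for the first moment. Its multiplier lies between $\lambda_1$ and $2\lambda_1$, equals $2\lambda_1$ for Gaussian noise, and is never below $4$, whereas~\eqref{eq:rank} needs multipliers that tend to $1$. For binary linear codes, Samorodnitsky's inequality~\cite{samorodnitsky,hazla} bounds weight enumerators by the Shannon entropy over an erasure channel. Liu, van Handel and Verd\'u~\cite{liu} strengthen Fano's inequality by reverse hypercontractivity, with an error term of order $\sqrt n$. We borrow from that work the use of means of order below one, and from the theory of hypercontractivity the tensorization by Minkowski's inequality.

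\section{Comparing Entropies of Different Orders}
In this section we show that a comparison between two channels, made with entropies of two different orders, extends from one observation to many. When both entropies are Shannon's, the hypothesis is the ``more capable'' relation of K\"orner and Marton~\cite{korner}. Versions of that relation with a single R\'enyi order are studied in~\cite{hirche}.

For a bounded random variable $g\ge0$ and $r<1$, let $\|g\|_r=(\E g^r)^{1/r}$, with $\|g\|_0=\exp\E\ln g$, and with $\|g\|_r=0$ if $r<0$ and $\E g^r=\infty$. This mean is nondecreasing in $r$. It is homogeneous and concave in $g$, by the reverse Minkowski inequality, which also holds in integral form~\cite{hlp}.

Let $U$ be a channel whose input is the key. A \emph{predictor} for $U$ is a measurable function $w(k|y)\ge0$ with $\sum_kw(k|y)\le1$. Define
\[
S_r(w,k)=\|w(k|Y)\|_r\ \text{ with }Y\sim U(\cdot|k),\qquad
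\Phi_r(\mu,U)=\inf_w\sum_{k:\,\mu(k)>0}\mu(k)\ln\frac1{S_r(w,k)} .
\]
By Gibbs' inequality $\Phi_0(\mu,U)=H(\mu)-I(\mu,U)$ is the conditional Shannon entropy. For other $r$, the difference $H(\mu)-\Phi_r$ is a known variational form of the Augustin information of order $1/(1-r)$ (see~\cite{nakiboglu} for this information measure). We need only the following bounds.

\begin{lemma}\label{lem:single}
For every prior $\mu$, every $\rho\ge0$ and every $0\le r<1$,
\[
\Phi_{-\rho}(\mu,U)\le H(\mu)-J_\rho(\mu,U),\qquad \Phi_r(\mu,U)\ge H(\mu)-J_{-r}(\mu,U).
\]
\end{lemma}
\begin{proof}
At order zero both are equalities. All sums below run over the support of $\mu$. For $\rho>0$ let $\alpha=1/(1+\rho)$ and take $w(k|y)$ proportional to $\mu(k)U(y|k)^\alpha$, with sum one. Since $1-\alpha\rho=\alpha$,
\[
\sum_k\mu(k)\Bigl(\frac{\mu(k)}{S_{-\rho}(w,k)}\Bigr)^{\rho}=\int\Bigl(\sum_k\mu(k)U(y|k)^\alpha\Bigr)^{1+\rho}dy=1-\rho J_\rho\le e^{-\rho J_\rho}.
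\]
For $r>0$ and any predictor $w$, H\"older's inequality and $\sum_kw(k|y)\le1$ give
\[
\sum_k\mu(k)\Bigl(\frac{S_r(w,k)}{\mu(k)}\Bigr)^{r}=\int\sum_k\mu(k)^{1-r}U(y|k)\,w(k|y)^r\,dy\le1+rJ_{-r}\le e^{rJ_{-r}}.
\]
In each case, take logarithms and apply Jensen's inequality to the left side.
\end{proof}

Write $U^n$ for $n$ observations of the same key through $U$, independent given the key.

\begin{theorem}\label{thm:tensor}
Let $s\le0\le r<1$, and let $U,V$ be channels on the same finite key set such that $\Phi_s(\mu,U)\le\Phi_r(\mu,V)$ for every prior $\mu$. Then for every $n\ge1$, every $c\in(0,1)$ and every predictor $v$ for $V^n$, there is a predictor $w$ for $U^n$ with
\begin{equation}
S_s(w,k)\ge c\,S_r(v,k)\quad\text{for all keys }k.\label{eq:transfer}
\end{equation}
\end{theorem}
\begin{proof}
\emph{One observation.} Let $\mathcal C\subset\mathbb R^M$ be the set of vectors $a$ for which some predictor $w$ for $U$ has $a_k\ge-\ln S_s(w,k)$ for all $k$. This set is nonempty and stable under increasing coordinates. It is convex because $S_s$ is concave in $w$.

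Replacing a predictor $w$ by $bw+(1-b)/M$, with $0<b<1$, makes all its scores positive and at least $b$ times their former values. Hence $\inf_{a\in\mathcal C}\sum_k\mu(k)a_k=\Phi_s(\mu,U)$ for every $\mu$. For the same reason we may assume that $a^*_k=-\ln S_r(v,k)$ is finite for all $k$.

Suppose that $a^*$ is outside the closure of $\mathcal C$. A strictly separating linear form has nonnegative coefficients, which we normalize to a prior $\mu$. Then
\[
\Phi_r(\mu,V)\le\sum_k\mu(k)a_k^*<\Phi_s(\mu,U),
\]
contrary to the hypothesis. So $a^*$ is in the closure, and adding $\ln(1/c)$ to each coordinate gives a point of $\mathcal C$. This is~\eqref{eq:transfer} for $n=1$.

\emph{Parameters.} Whenever the conclusion holds for some $n$, it also holds with $v$ and $w$ depending measurably on an extra parameter $\omega$. To see this, classify $\omega$ by recording, for each $k$, whether $S_r(v_\omega,k)$ is zero or in which interval $(c^{(j+1)/2},c^{j/2}]$ it lies. There are countably many classes, all measurable. On each class use the predictor obtained for one representative with the factor $\sqrt c$.

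\emph{Induction.} For a bounded function $g(z,y)\ge0$ of two independent variables, indicate by a second subscript the variable being averaged. Then
\begin{equation}
\bigl\|\,\|g\|_{r,z}\bigr\|_{s,y}\ge\bigl\|\,\|g\|_{s,y}\bigr\|_{r,z}.\label{eq:mink}
\end{equation}
For $r>0$ this is the concavity of $\|\cdot\|_{s/r,y}$ applied to $g^r$. For $r=0>s$, concavity of the geometric mean gives $\E_y\|g^s\|_{0,z}\le\|\E_yg^s\|_{0,z}$, and we raise both sides to the power $1/s$. For $r=s=0$ it is Fubini's theorem.

Write $v=v(k|z_1,z_2)$, where $z_1$ is the output of $V^{n-1}$ and $z_2$ that of $V$. Let $y_1,y_2$ be the corresponding outputs of $U^{n-1}$ and $U$. The case $n=1$, with parameter $z_1$, gives a predictor $g(k|z_1,y_2)$. The case $n-1$, applied to $g$ with parameter $y_2$, gives a predictor $w(k|y_1,y_2)$. For each $k$, with all four outputs independent and drawn under the key $k$, they satisfy
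\[
\|g\|_{s,y_2}\ge\sqrt c\,\|v\|_{r,z_2}\ \text{ for all }z_1,\qquad
\|w\|_{s,y_1}\ge\sqrt c\,\|g\|_{r,z_1}\ \text{ for all }y_2 .
\]
By~\eqref{eq:mink},
\[
S_s(w,k)\ge\sqrt c\,\bigl\|\,\|g\|_{r,z_1}\bigr\|_{s,y_2}\ge\sqrt c\,\bigl\|\,\|g\|_{s,y_2}\bigr\|_{r,z_1}\ge c\,S_r(v,k).\qedhere
\]
\end{proof}

We now apply this to traces. To \emph{thin} a sequence of traces at rate $\theta$ is to keep each one independently with probability $\theta$ and to replace the others by an erasure symbol. Set $\lambda_0=\Lambda_0=1$.

\begin{lemma}\label{lem:thin}
Let $\rho\ge0$, $0\le r<1$ and $0<\theta\le1/(\lambda_\rho\Lambda_r)$. For any implementation, any $c\in(0,1)$ and any predictor $v$ based on $n$ traces thinned at rate $\theta$, there is a predictor $w$ based on $n$ traces with $S_{-\rho}(w,k)\ge c\,S_r(v,k)$ for all $k$.
\end{lemma}
\begin{proof}
Let $U$ be the channel from $K$ to one trace and $V$ its thinned version. For a prior $\mu$ on the keys, let $\mu_t$ be the law of $f(K,t)$. The integrand in~\eqref{eq:J} is homogeneous of degree one in the channel, so
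\[
J_\rho(\mu,U)=\E\,J_\rho(\mu_T,W),\qquad J_{-r}(\mu,V)=\theta\,\E\,J_{-r}(\mu_T,W).
\]
At order zero these identities are the chain rule. By~\eqref{eq:lambda}, $J_{-r}(\mu,V)\le J_\rho(\mu,U)$. Lemma~\ref{lem:single} gives $\Phi_{-\rho}(\mu,U)\le\Phi_r(\mu,V)$, and Theorem~\ref{thm:tensor} applies.
\end{proof}

\section{The Optimal Reverse Massey Inequality}
In this section $W$ is an arbitrary noise channel. We treat the guessing moments first and then the success rate.

\begin{theorem}\label{thm:main}
Let $\rho>0$ and $1\le\lambda<\infty$, and let $N$ be binomial with parameters $n$ and $1/\lambda$.
\begin{enumerate}
\item If $\lambda\ge\lambda_\rho$, every symmetric implementation satisfies $\E[G_n^\rho]\le e^{\rho\E[H_N]}$ for all $n$. When $\rho=1$ it satisfies~\eqref{eq:main}.
\item If $\lambda<\lambda_\rho$, there are symmetric implementations, one for each $n$, for which $\E[G_n^\rho]$ grows exponentially in $n$, while $\E[H_N]$ and $H_{\lfloor n/\lambda\rfloor}$ tend to zero exponentially.
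\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $v$ be the posterior distribution given $n$ traces thinned at rate $1/\lambda$. The conditional entropy given these traces is $\E[H_N]$, so symmetry gives $S_0(v,k)=e^{-\E[H_N]}$ for every $k$. Lemma~\ref{lem:thin} with $r=0$ and $c\to1$ yields
\begin{equation}
\inf_w\E\bigl[w(K|L^n)^{-\rho}\bigr]\le e^{\rho\E[H_N]}.\label{eq:soft}
\end{equation}
If the keys are tested in decreasing order of $w$, the rank of $k$ is at most $1/w(k|L^n)$. The posterior order minimizes every positive moment, which proves the first claim.

For $\rho=1$, let $p_1\ge p_2\ge\cdots$ be the posterior probabilities and $w_i$ the corresponding values of a predictor. Then
\begin{equation}
\sum_iip_i=\frac12+\frac12\sum_{i,j}\min(p_i,p_j)\le\frac12+\frac12\Bigl(\sum_i\sqrt{p_i}\Bigr)^2\le\frac12+\frac12\sum_i\frac{p_i}{w_i}.\label{eq:boztas}
\end{equation}
The first inequality is that of Bozta\c{s}~\cite{boztas}, and the second is Cauchy--Schwarz. Averaging and using~\eqref{eq:soft} proves~\eqref{eq:main}.

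2) Fix a distribution $\mu$ on $\mathcal X$, a symbol $x_0$ and $\varepsilon\in(0,1)$. Let $K$ be uniform on $M$ keys, let $T$ consist of a flag and a table $(F(k))_k$, and set $f(k,T)=F(k)$. With probability $\varepsilon$ the trace is flagged \emph{active} and the entries $F(k)$ are i.i.d.\ with law $\mu$. Otherwise they all equal $x_0$. The law of the table is invariant under all permutations, so the implementation is symmetric. For any $\rho>-1$ and $\alpha=1/(1+\rho)$,
\begin{equation}
\Psi_n:=\E\Bigl(\sum_k\Prob[K=k|L^n]^\alpha\Bigr)^{1/\alpha}
=M^\rho\,\E\int\Bigl(\frac1M\sum_k\prod_{j=1}^nW(y_j|F_j(k))^\alpha\Bigr)^{1/\alpha}dy^n .\label{eq:psi}
\end{equation}

Since $\lambda<\lambda_\rho$, we can choose $\mu$ so that $I=I(\mu,W)$ and $J=J_\rho(\mu,W)$ satisfy $I>\lambda J$. For small $\varepsilon$ there are then $R,R'$ with
\[
-\frac1\rho\ln(1-\varepsilon\rho J)<R<R'<\frac{\varepsilon I}{\lambda}.
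\]
Take $M=\lceil e^{nR}\rceil$. In~\eqref{eq:psi}, condition on the flags and apply Jensen's inequality to the tables, using $1/\alpha>1$. Each active trace contributes a factor $1-\rho J$ and each other trace a factor $1$. Thus $\Psi_n\ge M^\rho(1-\varepsilon\rho J)^n$. Arikan's inequality~\cite{arikan} states that $\E[G_n^\rho]\ge(1+\ln M)^{-\rho}\Psi_n$, so $\E[G_n^\rho]$ grows exponentially.

To bound the entropy, let $Q=\sum_x\mu(x)W(\cdot|x)$. Put $i_j=\ln\bigl(W(Y_j|F_j(K))/Q(Y_j)\bigr)$ if trace $j$ is active and $i_j=0$ otherwise. These variables are i.i.d.\ with mean $\varepsilon I$. For every $q$,
\[
H_q=\E\ln\Bigl(1+\sum_{k\ne K}\prod_{j=1}^q\frac{W(Y_j|F_j(k))}{W(Y_j|F_j(K))}\Bigr)
\le\E\ln\bigl(1+Me^{-i_1-\dots-i_q}\bigr)\le\frac{M^\beta}{\beta}\,m(\beta)^q ,
\]
where $0<\beta\le1$ and $m(\beta)=\E e^{-\beta i_1}$. Here we applied Jensen's inequality to the table entries of the wrong keys, and then used $\ln(1+x)\le x^\beta/\beta$.

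Since $m(1)\le1$, monotone convergence gives $(1-m(\beta))/\beta\to\varepsilon I$ as $\beta\downarrow0$. Choose $\beta$ with $m(\beta)\le1-\beta\lambda R'$. Both $m(\beta)^{\lfloor n/\lambda\rfloor}$ and $\E[m(\beta)^N]=\bigl(1-(1-m(\beta))/\lambda\bigr)^n$ are then $O(e^{-\beta nR'})$. As $R<R'$, both entropies tend to zero exponentially.
\end{proof}

The coefficients in~\eqref{eq:main} are optimal as well, since equality holds for every $M$ when $f$ is constant. Symmetry cannot simply be omitted. Suppose that $M^{3/4}$ of the keys leak identically and that all the others can be identified. With enough traces the entropy approaches $\frac34M^{-1/4}\ln M$, while the guessing entropy stays above $\frac12\sqrt M$. Theorem~\ref{thm:fixed} gives a key-by-key statement that needs no symmetry.

\begin{theorem}\label{thm:success}
Let $0<r<1$. Every symmetric implementation satisfies
\begin{equation}
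\Prob[G_q\le B]\le2\bigl(Be^{-H_n}\bigr)^r\label{eq:success}
\end{equation}
for all $B>0$, $q\ge1$ and $n\ge\Lambda_rq$. The statement becomes false if $\Lambda_r$ is replaced by any $\lambda\in[1,\Lambda_r)$, even if $2$ is replaced by an arbitrary constant.
\end{theorem}
\begin{proof}
Thin $n$ traces at rate $\theta=q/n$. A binomial variable with integer mean has that mean as a median~\cite{kaas}, so at least $q$ traces survive with probability at least $1/2$. In that event let $v(k|\cdot)$ be $1/B$ times the probability, over the tie-breaking, that the first $q$ survivors give $k$ a rank at most $B$. Otherwise let $v=0$. This is a predictor. By symmetry and $x^r\ge x$ on $[0,1]$,
\[
S_r(v,k)^r\ge\tfrac12B^{-r}\,\Prob[G_q\le B]\quad\text{for all }k.
\]
Apply Lemma~\ref{lem:thin} with $\rho=0$. Gibbs' inequality gives $e^{-H_n}\ge\min_kS_0(w,k)\ge c\min_kS_r(v,k)$, and $c\to1$ proves~\eqref{eq:success}.

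For optimality, choose $\mu$ so that $J=J_{-r}(\mu,W)$ exceeds $\lambda I$, where $I=I(\mu,W)$. Then choose $\varepsilon$ with $\ln(1+\varepsilon rJ)>r\lambda\varepsilon I$. Use the random tables of the previous proof with $n=\lceil\lambda q\rceil$ and $M=\lceil8(|\mathcal X|/\mu_*)^q\rceil$, where $\mu_*$ is the least positive value of $\mu$. Mutual information is subadditive over traces and concave in the input law, so $H_n\ge\ln M-n\varepsilon I$. If~\eqref{eq:success} held for all $B$ with a constant $C$, we would have
\begin{equation}
\E[G_q^{-r}]=M^{-r}\Prob[G_q\le M]+\int_1^Mrb^{-r-1}\Prob[G_q\le b]\,db\le C(1+r\ln M)M^{-r}e^{rn\varepsilon I}.\label{eq:neg}
\end{equation}

Let $\alpha=1/(1-r)$. A decreasing distribution with $A=(\sum_ip_i^\alpha)^{1/\alpha}$ has $ip_i^\alpha\le A^\alpha$, hence $p_i^{\alpha}\le p_i\,i^{-r}A^{\alpha-1}$. Summing gives $A\le\sum_ip_ii^{-r}$. Therefore $\E[G_q^{-r}]\ge\Psi_q$, with $\rho=-r$ in~\eqref{eq:psi}.

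Given the flags, the active traces assign to the $M$ keys independent words of length at most $q$, with i.i.d.\ letters of law $\mu$. By Chebyshev's inequality and a union bound, every word has frequency at least half its probability, except on an event of probability at most $4(|\mathcal X|/\mu_*)^q/M\le1/2$. Hence~\eqref{eq:psi} gives $\Psi_q\ge\frac14M^{-r}(1+\varepsilon rJ)^q$. Since $\ln M=O(q)$, this contradicts~\eqref{eq:neg} for large $q$.
\end{proof}

Fano's inequality, used in~\cite{cherisey}, bounds the success rate only by a constant once a fixed fraction of the entropy has leaked. The bound~\eqref{eq:success} is exponentially small in the entropy that remains after $\lceil\Lambda_rq\rceil$ traces.

\section{Refinement for Fixed Numbers of Traces}\label{sec:fixed}
In this section we remove the random number of traces from Theorem~\ref{thm:main} and prove~\eqref{eq:rank}. For an input law $\mu$ with output density $Q$, let $X\sim\mu$ and $Y\sim Q$ be \emph{independent}, and put $\ell=W(Y|X)/Q(Y)$. We call $W$ \emph{regular}, with constant $\delta<\infty$, if for all $\mu$
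\[
\E|\ell-1|^3\le\delta\,\E(\ell-1)^2<\infty .
\]
A channel whose likelihood ratios are all at most $1+\delta$ is regular with constant $\delta$. Gaussian noise is treated in Theorem~\ref{thm:mask}.

\begin{lemma}\label{lem:regular}
There is an absolute constant $C_0$ such that a regular channel satisfies, with $\Gamma=C_0\delta(1+\delta)$,
\[
\lambda_\rho\le\frac{1+\rho}{1-\Gamma\rho}\quad(0<\rho\le1,\ \Gamma\rho<1),\qquad
\Lambda_r\le\frac{1+\Gamma r}{1-r}\quad(0<r\le\tfrac12).
\]
Moreover $\lambda_\rho$ is finite for every $\rho>0$.
\end{lemma}
\begin{proof}
Both bounds follow once we show that
\begin{equation}
|(1+\rho)J_\rho-I|\le\Gamma|\rho|\,I\qquad\text{for }-\tfrac12\le\rho\le1 .\label{eq:JI}
\end{equation}
Let $\rho\neq0$ and $\alpha=1/(1+\rho)\in[\frac12,2]$. Below, $C$ denotes absolute constants. Put
\[
\phi_\alpha(x)=\int_1^x(x-t)\,t^{\alpha-2}dt=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad\phi_1(x)=x\ln x-x+1 .
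\]
The integral form also holds at $\alpha=1$. With $|t^{\alpha-2}-t^{-1}|\le|\alpha-1|\,|\ln t|\max(1,t^{-3/2})$, it gives for all $x\ge0$
\[
0\le\phi_\alpha(x)\le2(x-1)^2,\qquad|\phi_\alpha(x)-\phi_1(x)|\le C|\alpha-1|\,|x-1|^3,\qquad\phi_1(x)\ge\frac{(x-1)^2}{2(1+|x-1|)} .
\]
Let $\E_X$ denote the average over $X$ with $Y$ fixed, so that $\E_X\ell=1$, and let $a=\E_X\phi_\alpha(\ell)$. Then
\[
I=\E\phi_1(\ell),\qquad(1+\rho)J_\rho=\E\,\frac{\bigl(1+\alpha(\alpha-1)a\bigr)^{1/\alpha}-1}{\alpha-1}.
\]
We have $|(1+z)^{1/\alpha}-1-z/\alpha|\le Cz^2$ for $z\ge-1$, so the last fraction differs from $a$ by at most $C|\alpha-1|a^2$. By Cauchy--Schwarz,
\[
a^2\le4\,\E_X|\ell-1|\;\E_X|\ell-1|^3\le8\,\E_X|\ell-1|^3 .
\]
As $|\alpha-1|\le2|\rho|$, we get $|(1+\rho)J_\rho-I|\le C|\rho|\delta\chi^2$, where $\chi^2=\E(\ell-1)^2$. The lower bound on $\phi_1$ and Cauchy--Schwarz give
\[
\chi^4\le2I\;\E\bigl[(\ell-1)^2(1+|\ell-1|)\bigr]\le2I(1+\delta)\chi^2 ,
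\]
which proves~\eqref{eq:JI}. Finally, $\rho J_\rho$ is nondecreasing in $\rho>0$ by the monotonicity of power means. So finiteness of $\lambda_\rho$ for small $\rho$ implies finiteness for all $\rho$.
\end{proof}

The next theorem applies to any probabilistic model of the key, such as a template or a trained classifier, whether or not the model is correct.

\begin{theorem}\label{thm:fixed}
Let $W$ be regular, $\rho>0$ and $\lambda>\lambda_\rho$. There is a constant $C=C(W,\rho,\lambda)$ such that the following hold for every implementation and all $q\ge1$, $n\ge\lambda q$.
\begin{enumerate}
\item Let $v$ be a predictor based on $q$ traces, with cross-entropy $h(k)=\E[-\ln v(k|L^q)\mid K=k]$. There is a way to order the keys from $n$ traces whose number of guesses $G$ satisfies
\[
\E[G^\rho\mid K=k]\le Ce^{\rho h(k)}\quad\text{for every key }k.
\]
\item If the implementation is symmetric, then $\E[G_n^\rho]\le Ce^{\rho H_q}$.
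\end{enumerate}
For $1\le\lambda<\lambda_\rho$, neither statement holds with any constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:regular} there is $r\in(0,\frac12]$ with $\lambda_\rho\Lambda_r\le\lambda$. Thin $n$ traces at rate $q/n$. Let $\tilde v$ apply $v$ to the first $q$ survivors, and let it be zero if there are fewer. As in Theorem~\ref{thm:success}, at least $q$ traces survive with probability at least $1/2$, so
\[
S_r(\tilde v,k)\ge2^{-1/r}S_r(v,k)\ge2^{-1/r}e^{-h(k)} .
\]
Order the keys by the predictor that Lemma~\ref{lem:thin} associates with $\tilde v$. Then $\E[G^\rho\mid K=k]\le c^{-\rho}2^{\rho/r}e^{\rho h(k)}$, which proves 1).

In the symmetric case take $v$ to be the posterior, so that $h(k)=H_q$ for all $k$. Averaging over $k$ and letting $c\to1$ gives
\begin{equation}
\E[G_n^\rho]\le2^{\rho/r}e^{\rho H_q}\qquad\text{whenever }0<r<1\text{ and }n\ge\lambda_\rho\Lambda_r\,q .\label{eq:fixed}
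\end{equation}
This proves 2). The last assertion follows from Theorem~\ref{thm:main}, because 1) implies 2).
\end{proof}

\begin{corollary}
If $W$ is regular, every symmetric implementation satisfies~\eqref{eq:rank} with $c_W=1/(2+2\Gamma)$, for all $n\ge1$, $0<\varepsilon<1$ and $t\ge0$.
\end{corollary}
\begin{proof}
Take $\rho=r=c_W\varepsilon$. By Lemma~\ref{lem:regular}, each of $\lambda_\rho$ and $\Lambda_r$ is at most
\[
\frac1{(1-r)(1-\Gamma r)}\le\frac1{1-\varepsilon/2}.
\]
Thus $\Lambda_r\le1+\varepsilon$ and $\lambda_\rho\Lambda_r\le1/(1-\varepsilon)$. Theorem~\ref{thm:success} bounds the lower tail by $2e^{-rt}$. Markov's inequality and~\eqref{eq:fixed}, with $q=\lfloor(1-\varepsilon)n\rfloor$, bound the upper tail by $2e^{-\rho t}$. If $q=0$, then~\eqref{eq:fixed} is trivial because $G_n\le M=e^{H_0}$.
\end{proof}

\section{Application to Side-Channel Analysis}
We now evaluate the threshold $\lambda_1$ for common leakage models. Write $W_x=W(\cdot|x)$, and assume that these laws are not all equal. With the Bhattacharyya coefficient $Z(x,x')=\int\sqrt{W_xW_{x'}}$ and independent $X,X'\sim\mu$, we have
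\[
J_1(\mu,W)=\E[1-Z(X,X')].
\]

\subsection{Evaluation by pairwise divergences}\label{sec:pair}
Let $\kappa$ be the maximum of $D(W_x\|W_{x'})/(1-Z(x,x'))$ over the pairs with $W_x\ne W_{x'}$, where $D$ is the relative entropy.

\begin{lemma}\label{lem:kappa}
We have $2\le\kappa/2\le\lambda_1\le\kappa$.
\end{lemma}
\begin{proof}
By convexity $I(\mu,W)\le\E D(W_X\|W_{X'})\le\kappa J_1$, which is the upper bound. Next let $\mu$ have mass $t$ at $x$ and $1-t$ at $x'$. Then $J_1=2t(1-t)(1-Z(x,x'))$ and $I\ge tD(W_x\|tW_x+(1-t)W_{x'})$. Letting $t\to0$ and using the lower semicontinuity of $D$ gives $\lambda_1\ge\kappa/2$. Finally, $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ shows that $D(W_x\|W_{x'})+D(W_{x'}\|W_x)\ge8(1-Z(x,x'))$, so $\kappa\ge4$.
\end{proof}

Consequently~\eqref{eq:main} holds for all symmetric implementations with some finite $\lambda$ exactly when all the divergences $D(W_x\|W_{x'})$ are finite. For noiseless or erasure leakage there is no such $\lambda$.

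The number $\kappa$ is the multiplier that earlier bounds lead to. Consider a symmetric implementation, and let $D_{kk'}$ and $Z_{kk'}$ be the divergence and the Bhattacharyya coefficient between the laws of one trace under $k$ and $k'$. The bound of~\cite{haussler,kolchinsky} reads $e^{H_q}\ge\sum_{k'}e^{-qD_{kk'}}$, while~\eqref{eq:boztas} gives $2\E[G_n]-1\le\sum_{k'}Z_{kk'}^n$. Since $D_{kk'}\le\kappa(1-Z_{kk'})\le-\kappa\ln Z_{kk'}$, these combine into $\E[G_n]\le\frac12e^{H_q}+\frac12$ for $n\ge\kappa q$.

\subsection{Evaluation for Gaussian noise}
\begin{theorem}\label{thm:gauss}
Let $\mathcal X\subset\mathbb R^d$ be finite with diameter $\Delta>0$, and let $W$ add white Gaussian noise of variance $\sigma^2$ per coordinate. With $u=\Delta^2/(8\sigma^2)$,
\[
\lambda_1=\frac\kappa2=\frac{2u}{1-e^{-u}} .
\]
\end{theorem}
\begin{proof}
Put $u_{xx'}=|x-x'|^2/(8\sigma^2)$. Then $D(W_x\|W_{x'})=4u_{xx'}$ and $Z(x,x')=e^{-u_{xx'}}$. The function $t/(1-e^{-t})$ is increasing, so $\kappa=4u/(1-e^{-u})$. Mutual information is at most the mean divergence from any fixed output law. Taking the Gaussian centered at $\E X$ gives
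\[
I(\mu,W)\le\frac{\E|X-\E X|^2}{2\sigma^2}=2\,\E u_{XX'}\le\frac\kappa2J_1(\mu,W).
\]
Lemma~\ref{lem:kappa} gives the opposite bound on $\lambda_1$.
\end{proof}

\subsection{Evaluation for masked implementations}
Under masking each $W_x$ is a Gaussian mixture. Two such mixtures can be far closer than their components, so a direct comparison of the components is not enough. Comparisons between divergences of Gaussian mixtures were studied by Jia, Polyanskiy and Wu~\cite{jia}. We need one whose error vanishes as the noise grows.

\begin{theorem}\label{thm:mask}
Let $W_x$ be the law of $A+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathbb R^d$ and $A$ is independent of $\xi$. The law of $A$ may depend on $x$ in any way, provided that $A$ always lies in one fixed ball of radius $\eta\sigma$. Then $W$ is regular, with a constant depending only on $\eta$.

Moreover, there are absolute constants $\eta_0,C>0$ such that for $0<\eta\le\eta_0$ we have $2\le\lambda_1\le2+C\eta$, and every symmetric implementation satisfies
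\[
\frac1e\,e^{H_n}+\frac12\le\E[G_n]\le\frac12\,e^{H_q}+\frac12\qquad\text{whenever }n\ge(2+C\eta)q .
\]
\end{theorem}
\begin{proof}
\emph{Regularity.} Rescale and translate so that $\sigma=1$ and the ball is centered at $0$. In this part, norms and expectations refer to the standard Gaussian measure. The densities $a$ of $W_x$ and $b$ of $Q$ with respect to that measure are mixtures of the functions $e_z(y)=e^{\langle z,y\rangle-|z|^2/2}$ with $|z|\le\eta$. Since $\E e_z^m=e^{m(m-1)|z|^2/2}$, Jensen's inequality gives $\|a\|_4<\infty$, $\|b\|_4<\infty$,
\[
\|b\|_2\le e^{\eta^2/2},\qquad\|b^{-2}\|_4\le e^{9\eta^2}.
\]
Put $g=a-b$ and $\chi^2=\E[g^2/b]<\infty$. Expand $g=\sum_{j\ge1}g_j$ into Hermite components of degree $j$. The degree-$j$ component of $e_z$ has $L^2$ norm $|z|^j/\sqrt{j!}$, so
\begin{equation}
\|g_j\|_2\le2\eta^j/\sqrt{j!}\,.\label{eq:h1}
\end{equation}
Gaussian hypercontractivity states that $\|g_j\|_4\le3^{j/2}\|g_j\|_2$~\cite[Ch.~5]{janson}. Two applications of Cauchy--Schwarz give $\|g_j\|_2^2=\E[gg_j]\le\chi\,\|g_j\|_4\|b\|_2^{1/2}$, and therefore
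\begin{equation}
\|g_j\|_2\le3^{j/2}e^{\eta^2/4}\chi .\label{eq:h2}
\end{equation}
Bound $\|g\|_4$ by $\sum_j3^{j/2}\|g_j\|_2$, and use~\eqref{eq:h1} to the power $1/3$ times~\eqref{eq:h2} to the power $2/3$. By H\"older's inequality,
\[
\E\frac{|g|^3}{b^2}\le\|g\|_4^3\,\|b^{-2}\|_4\le\delta\chi^2,\qquad
\delta=2e^{19\eta^2/2}\Bigl(\sum_{j\ge1}\frac{3^{5j/6}\eta^{j/3}}{(j!)^{1/6}}\Bigr)^3 .
\]
Averaging over $x\sim\mu$ proves regularity. The series converges for all $\eta$, and $\delta=O(\eta)$ as $\eta\to0$. Lemmas~\ref{lem:regular} and~\ref{lem:kappa} now give $2\le\lambda_1\le2+O(\eta)$.

\emph{Fixed numbers of traces.} Assume $\eta<1$. Any two laws $W_x$ are within total variation $2\eta/\sqrt{2\pi}\le\eta$, and so are the laws of a trace under any two keys. Such a channel contracts mutual information: $I(A';L)\le\eta\,I(A';K)$ for every Markov chain $A'-K-L$~\cite{polyanskiy}. Put $d_j=H_j-H_{j+1}=I(K;L_{j+1}|L^j)$. By the chain rule,
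\[
d_j-d_{j+1}=I(L_{j+1};L_{j+2}|L^j)\le\eta\,d_j .
\]
So $d_j/(1-\eta)^j$ is nondecreasing. Summing between $j$ and $q$, in either order, gives
\[
H_j\le H_q+\frac{d_q}{\eta}\bigl((1-\eta)^{j-q}-1\bigr)\quad\text{for all }j\ge0 .
\]
Let $N$ be binomial with parameters $n$ and $1/\lambda_1$. If $n\ge\lambda_1q/(1-\eta)$, then $\E(1-\eta)^N\le e^{-n\eta/\lambda_1}\le(1-\eta)^q$, and hence $\E[H_N]\le H_q$. The two bounds on $\E[G_n]$ now follow from~\eqref{eq:massey} and~\eqref{eq:main}.
\end{proof}

The constants do not depend on the key size, the dimension, the number of shares or the masking scheme, except through $\eta$.

\subsection{Evaluation on full keys}
Suppose that the key bytes are independent and leak independently, as in~\cite{source}, each through a symmetric implementation with noise channel $W$. Multiply the predictors in~\eqref{eq:soft} for the individual bytes. Their expected reciprocals multiply and the entropies add. So~\eqref{eq:main} holds for the full key with the threshold of a single byte, for $16$ bytes or any other number. For Hamming-weight leakage of a byte, Theorem~\ref{thm:gauss} applies with $u=8/\sigma^2$, which gives $\lambda_1\approx2.54$ at $\sigma=4$ and $\lambda_1\approx2.08$ at $\sigma=10$.

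In a parallel AES circuit the $16$ Hamming weights of the first-round S-box outputs may add up to a single sample. The posterior is then no longer a product, and bounds based on additivity over bytes do not apply. With uniform plaintexts the implementation is still symmetric. Our results therefore hold for it, with the larger diameter $\Delta=128$ in Theorem~\ref{thm:gauss}.

\section{Conclusion}
For symmetric implementations, we determined the number of additional traces needed to reverse Massey's inequality. The threshold is the ratio $\lambda_1$ of~\eqref{eq:lambda}, it depends only on the noise, and it tends to $2$ as Gaussian noise grows, with or without masking. For regular noise, the Shannon entropy curve also locates the key rank up to a factor $1\pm\varepsilon$ in the number of traces and $O(1/\varepsilon)$ nats, at any fixed confidence level.

Our proofs use independent traces, and do not cover adaptively chosen plaintexts. It would be useful to find the thresholds in that setting, and to know when the key ordering in Theorem~\ref{thm:fixed} can be computed efficiently from a trained model.

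\end{document}
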